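# An elementary approach to the conditioning of linear-quadratic two-stage stochastic programs

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C15, 90C31, 49K40.

*Key words and phrases.* Two-stage stochastic optimization, condition number, coderivative, quadratic penalty, simple recourse.

**Abstract.** Emich, Henrion and Römisch estimated the coderivative of the solution mapping of a linear-quadratic two-stage program with finitely many equally likely scenarios. Their theorem assumes continuously differentiable data, a positive definite second-stage matrix, a calmness condition and surjective technology matrices. We derive the same estimate from the definition of the normal cone by one quadratic penalization. The proof needs neither subdifferential calculus nor surjectivity. We also treat their simple recourse model, which has a fixed technology matrix, an affine right-hand side and positive multiples of the identity in the quadratic terms. There a direct monotonicity argument gives a sharper bound on the condition number under fewer assumptions.

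## 1 Introduction

A condition number measures how strongly errors in the data of a problem can be amplified in its solution. For optimization problems, Dontchev and Rockafellar [4] assign this role to the Lipschitz modulus of the solution mapping. In stochastic programming, Shapiro, Homem-de-Mello and Kim [13] studied a different notion, based on the sample size needed to solve a piecewise linear problem. The Lipschitz modulus with respect to the scenarios was investigated by Emich, Henrion and Römisch [5], for the linear-quadratic models of Rockafellar and Wets [11].

Given a vector $p=(\xi^1,\dots,\xi^N)\in\mathbb R^{Ns}$ of equally likely scenarios, the problem is
$$
\min_{x\in X}\ \Psi(x,p):=\langle c,x\rangle+\tfrac12\langle x,Cx\rangle+N^{-1}\sum_{i=1}^N\theta\big(\alpha(x,\xi^i)\big),\tag{1}
$$
where
$$
\alpha(x,\xi):=h(\xi)-T(\xi)x,\qquad \theta(v):=\max_{z\in Z}\big\{\langle v,z\rangle-\tfrac12\langle z,Bz\rangle\big\}.\tag{2}
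$$
Its solution set is denoted by $S(p)$. The following assumptions are in force throughout:

- $X\subseteq\mathbb R^m$ and $Z\subseteq\mathbb R^k$ are nonempty, closed and convex.
- $B$ and $C$ are symmetric, $B$ is positive definite and $C$ is positive semidefinite.
- $h:\mathbb R^s\to\mathbb R^k$ and $T:\mathbb R^s\to\mathbb R^{k\times m}$ are continuously differentiable.

In [5] the sets $X$ and $Z$ are moreover polyhedra, and $Z$ satisfies the linear independence constraint qualification. All statements quoted from [5] refer to its preprint version.

The main theorem, [5, Theorem 5.1], is an upper estimate for the coderivative $D^*S$, valid under a calmness condition when the matrices $T(\xi^i)$ are surjective. Its proof differentiates the nonsmooth mapping $\nabla_x\Psi$ in stages. It uses a calmness result of Surowiec [14], the preimage rule of Henrion, Jourani and Outrata [6], the scalarization formula, the subdifferential sum rule, a coderivative chain rule and the second-order chain rule of Mordukhovich and Rockafellar [8]. A formula for the coderivative of polyhedral normal cone mappings and an analysis of index sets then lead to a bound on the condition number for simple recourse [5, Theorem 5.2]. We are not aware of other proofs of these two theorems.

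We prove both without these tools. For the first, we keep the second-stage solutions as variables. The optimality conditions then become a smooth equation on a product set, and the estimate is the Lagrange multiplier rule for this equation. For the second, we compare the optimality conditions at two scenario vectors. This removes three hypotheses of [5, Theorem 5.2]: strict complementarity, surjectivity of $T$ and a lower bound on the quadratic terms.

The techniques themselves are known. The multiplier rule in Section 4 combines a preimage rule under calmness, as in [6], with a rule for projections; Benko and Mehlitz treat both in general in [2], and discuss auxiliary variables in [1]. We prove it in full by the penalty method of McShane [7] and Rockafellar [10]. Auxiliary variables and quadratic penalties also occur in [8], which contains a chain rule without a rank condition for strongly amenable compositions. The comparison argument is the classical one for strongly monotone variational inequalities, see Dafermos [3]. Our contribution is to show that these elementary arguments suffice for the two theorems of [5].

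## 2 Basic concepts and notation

Vectors carry the Euclidean norm and matrices the spectral norm, while $\|\cdot\|_F$ is the Frobenius norm. Gradients of scalar functions are columns. We write $\operatorname{gr}M$ for the graph of a multifunction $M$. The following notions are standard [12].

**Definition 2.1.** Let $(\bar w,\bar a)\in\operatorname{gr}M$. The modulus $\operatorname{lip}M(\bar w,\bar a)$ is the infimum of all $L>0$ such that
$$
\operatorname{dist}(a,M(w'))\le L\|w-w'\|
$$
for all $w,w'$ near $\bar w$ and all $a\in M(w)$ near $\bar a$. If this holds for some $L$ with $w'=\bar w$ fixed, then $M$ is *calm* at $(\bar w,\bar a)$.

**Definition 2.2.** Let $\Gamma$ be closed and $\bar a\in\Gamma$. The *Fréchet normal cone* $\widehat N_\Gamma(\bar a)$ consists of all $a^*$ with
$$
\langle a^*,a-\bar a\rangle\le o(\|a-\bar a\|)\qquad(a\in\Gamma,\ a\to\bar a).
$$
The *Mordukhovich normal cone* $N_\Gamma(\bar a)$ consists of all limits of sequences $a_n^*\in\widehat N_\Gamma(a_n)$ with $a_n\in\Gamma$ and $a_n\to\bar a$. Both cones are empty at points outside $\Gamma$.

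Two facts are immediate from this definition. If $y$ minimizes a differentiable function $\varphi$ on $\Gamma$, then $-\nabla\varphi(y)\in\widehat N_\Gamma(y)$. Each block of a normal to a Cartesian product is normal to the corresponding factor. For convex $\Gamma$, the mapping $N_\Gamma$ is the normal cone mapping of convex analysis, which is monotone and has a closed graph.

**Definition 2.3.** The *coderivative* of a multifunction $M$ with closed graph is
$$
D^*M(\bar w,\bar a)(a^*):=\{w^*\mid (w^*,-a^*)\in N_{\operatorname{gr}M}(\bar w,\bar a)\}.
$$
The *second-order subdifferential* of a continuously differentiable function $f$ is $\partial^2f(v):=D^*(\nabla f)(v,\nabla f(v))$.

## 3 The condition number and the optimality conditions

As in [5], the *condition number* of (1) at $(\bar p,\bar x)\in\operatorname{gr}S$ is $\operatorname{lip}S(\bar p,\bar x)$. Estimates for $D^*S$ are of interest because
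$$
\operatorname{lip}S(\bar p,\bar x)=\sup\{\|p^*\|\mid p^*\in D^*S(\bar p,\bar x)(x^*),\ \|x^*\|\le1\}
$$
by [12, Theorem 9.40]. Our proofs do not use this formula. They need the following familiar properties of the second stage, where $\beta>0$ is the least eigenvalue of $B$.

**Proposition 3.1.** *The maximum in (2) is attained at a unique point $z(v)$, characterized by $v-Bz(v)\in N_Z(z(v))$. The mapping $z(\cdot)$ is Lipschitz with constant $\beta^{-1}$, and $\theta$ is convex with $\nabla\theta=z(\cdot)$.*

*Proof.* The first assertion holds because the objective is strongly concave and $Z$ is nonempty, closed and convex. Monotonicity of $N_Z$ gives
$$
\beta\|z(v')-z(v)\|^2\le\langle v'-v,z(v')-z(v)\rangle,
$$
and hence the Lipschitz bound. The function $\theta$ is convex as a maximum of affine functions. Inserting each of $z(v)$ and $z(v')$ into the other problem yields
$$
\langle z(v),v'-v\rangle\le\theta(v')-\theta(v)\le\langle z(v'),v'-v\rangle,
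$$
so $\nabla\theta(v)=z(v)$. □

Thus (1) is a differentiable convex problem, and
$$
x\in S(p)\iff-\nabla_x\Psi(x,p)\in N_X(x),\tag{3}
$$
where
$$
\nabla_x\Psi(x,p)=c+Cx-N^{-1}\sum_{i=1}^NT(\xi^i)^\top z\big(\alpha(x,\xi^i)\big).\tag{4}
$$
In particular, $\operatorname{gr}S$ is closed. It equals $M(0)$ for the multifunction
$$
M(w):=\{(p,x)\mid w\in\nabla_x\Psi(x,p)+N_X(x)\}.\tag{5}
$$

## 4 Computation of multipliers

In the next lemma all spaces are Euclidean, and $\pi$ is the projection of a vector $y$ onto some of its coordinates. Thus $\pi^\top a^*$ is $a^*$ padded with zeros.

**Lemma 4.1.** *Let $\Gamma$ and $\Omega$ be closed sets and $H$ a continuously differentiable mapping. Let $\ell:\Gamma\to\Omega$ be continuous, with $\pi\ell(a)=a$ and $H(\ell(a))=0$ for all $a\in\Gamma$. Fix $\bar a\in\Gamma$, put $\bar y:=\ell(\bar a)$, and suppose that for some $\kappa>0$*
$$
\operatorname{dist}(\pi y,\Gamma)\le\kappa\|H(y)\|\qquad\text{for all }y\in\Omega\text{ near }\bar y.\tag{6}
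$$
*Then for each $a^*\in N_\Gamma(\bar a)$ there is a vector $\lambda$ with*
$$
\pi^\top a^*-\nabla H(\bar y)^\top\lambda\in N_\Omega(\bar y).\tag{7}
$$

*Proof.* Choose $a_n\to\bar a$ in $\Gamma$ and $a_n^*\to a^*$ with $a_n^*\in\widehat N_\Gamma(a_n)$. Put $y_n:=\ell(a_n)$ and $\gamma:=\kappa\sup_n\|a_n^*\|$. Since $y_n\to\bar y$, we may assume that (6) holds near each $y_n$.

Fix $n$. For $y\in\Omega$, let $a$ be a point of $\Gamma$ nearest to $\pi y$. Then $\|a-a_n\|\le2\|\pi y-a_n\|\le2\|y-y_n\|$. Hence, as $y\to y_n$ in $\Omega$,
$$
\langle a_n^*,\pi y-a_n\rangle=\langle a_n^*,\pi y-a\rangle+\langle a_n^*,a-a_n\rangle\le\gamma\|H(y)\|+o(\|y-y_n\|).\tag{8}
$$

For $t>0$, the coercive function
$$
\|H(y)\|^2+n^{-1}\|y-y_n\|^2-2t\langle a_n^*,\pi y-a_n\rangle\tag{9}
$$
has a minimizer $\tilde y$ on $\Omega$. Write $\tilde y=y_n+td$ and $H(\tilde y)=t\lambda$. Since (9) vanishes at $y_n$,
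$$
\|\lambda\|^2+n^{-1}\|d\|^2\le2\langle a_n^*,\pi d\rangle.
$$
In particular, $\|d\|\le2n\|a_n^*\|$ for every $t$. By (8), the right-hand side of the last display is therefore at most $2\gamma\|\lambda\|+o(1)$ as $t\downarrow0$. Taking $t$ small enough, we obtain $\tilde y_n,d_n,\lambda_n$ with
$$
\|\tilde y_n-y_n\|\le n^{-1},\qquad\|\lambda_n\|^2+n^{-1}\|d_n\|^2\le2\gamma\|\lambda_n\|+1.
$$

Now let $n\to\infty$. Then $\tilde y_n\to\bar y$, and both $\lambda_n$ and $n^{-1}\|d_n\|^2$ are bounded, so $n^{-1}d_n\to0$. The optimality condition for (9), divided by $2t$, reads
$$
\pi^\top a_n^*-\nabla H(\tilde y_n)^\top\lambda_n-n^{-1}d_n\in\widehat N_\Omega(\tilde y_n).
$$
Hence any cluster point $\lambda$ of $(\lambda_n)$ satisfies (7). □

## 5 Upper estimates for the condition number

Fix $(\bar p,\bar x)\in\operatorname{gr}S$ with $\bar p=(\bar\xi^1,\dots,\bar\xi^N)$, and put
$$
\bar u:=-\nabla_x\Psi(\bar x,\bar p),\qquad\bar v_i:=\alpha(\bar x,\bar\xi^i),\qquad\bar z_i:=z(\bar v_i).
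$$

### 5.1 The estimate for $D^*S$

The following is [5, Theorem 5.1], without the assumptions of surjectivity, polyhedrality and linear independence. (The vector printed there as $\bar v$ is $\bar z_i$; compare [5, Lemma 4.1].)

**Theorem 5.1.** *Assume that the multifunction (5) is calm at $(0,(\bar p,\bar x))$, and let $p^*\in D^*S(\bar p,\bar x)(x^*)$. Then there are $u^*,v^*\in\mathbb R^m$ and $z_1^*,\dots,z_N^*\in\mathbb R^k$ such that*
$$
u^*\in D^*N_X(\bar x,\bar u)(v^*),\qquad N^{-1}\sum_{i=1}^NT(\bar\xi^i)^\top z_i^*=Cv^*+x^*+u^*,\tag{10}
$$
*and, for $i=1,\dots,N$,*
$$
z_i^*\in\partial^2\theta(\bar v_i)\big(-T(\bar\xi^i)v^*\big),\tag{11}
$$
$$
p_i^*=N^{-1}\Big(\big[\nabla h(\bar\xi^i)-\nabla(T(\cdot)\bar x)(\bar\xi^i)\big]^\top z_i^*-\nabla\langle\bar z_i,T(\cdot)v^*\rangle(\bar\xi^i)\Big).\tag{12}
$$

*Proof.* We apply Lemma 4.1 to $\Gamma:=\operatorname{gr}S$, $\bar a:=(\bar p,\bar x)$ and $a^*:=(p^*,-x^*)$. For
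$$
y=\big(p,(x,u),(v_1,z_1),\dots,(v_N,z_N)\big)
$$
put $\pi y:=(p,x)$. Define the closed set $\Omega$ and the continuously differentiable mapping $H=(H_0,\dots,H_N)$ by
$$
\begin{aligned}
\Omega&:=\mathbb R^{Ns}\times\operatorname{gr}N_X\times(\operatorname{gr}\nabla\theta)^N,\\
H_0(y)&:=c+Cx+u-N^{-1}\textstyle\sum_{i=1}^NT(\xi^i)^\top z_i,\\
H_i(y)&:=N^{-1}\big(\alpha(x,\xi^i)-v_i\big)\qquad(i=1,\dots,N).
\end{aligned}
$$
By (3) and (4), the choice $u=-\nabla_x\Psi(x,p)$, $v_i=\alpha(x,\xi^i)$, $z_i=z(v_i)$ defines a continuous mapping $\ell$ as required.

To verify (6), let $y\in\Omega$. Then $(p,x)\in M(w)$ for
$$
w:=\nabla_x\Psi(x,p)+u=H_0(y)+N^{-1}\sum_{i=1}^NT(\xi^i)^\top\Big(z(v_i)-z\big(\alpha(x,\xi^i)\big)\Big).
$$
Since $z(\cdot)$ is Lipschitz, $\|w\|$ is at most a constant times $\|H(y)\|$ for $y$ near $\bar y$. In particular, $w\to0$ as $y\to\bar y$. As $M(0)=\Gamma$, calmness of $M$ gives (6).

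The lemma provides a multiplier $\lambda=(v^*,z_1^*,\dots,z_N^*)$. We differentiate
$$
\langle\lambda,H(y)\rangle=\langle v^*,c+Cx+u\rangle+N^{-1}\sum_{i=1}^N\Big(\langle z_i^*,h(\xi^i)-T(\xi^i)x-v_i\rangle-\langle z_i,T(\xi^i)v^*\rangle\Big)
$$
and read (7) block by block.

- The $p$-block must vanish, which is (12).
- The $(x,u)$-block says that $(u^*,-v^*)\in N_{\operatorname{gr}N_X}(\bar x,\bar u)$ for $u^*:=-x^*-Cv^*+N^{-1}\sum_iT(\bar\xi^i)^\top z_i^*$, which is (10).
- The $(v_i,z_i)$-block says that $N^{-1}\big(z_i^*,T(\bar\xi^i)v^*\big)\in N_{\operatorname{gr}\nabla\theta}(\bar v_i,\bar z_i)$, which is (11). □

The same construction recovers [5, Corollary 5.1], again without surjectivity. Here we use, as [5] does, Robinson's theorem [9]: a multifunction whose graph is a finite union of convex polyhedra is calm at every point of its graph. Neither of our two theorems depends on it.

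**Corollary 5.1.** *Let $X$ and $Z$ be polyhedra, $T(\xi)\equiv T$ and $h(\xi)=A\xi+b$. Then the calmness assumption of Theorem 5.1 holds, and (11) and (12) become*
$$
Bz_i^*+Tv^*\in D^*N_Z(\bar z_i,\bar v_i-B\bar z_i)(-z_i^*),\qquad p_i^*=N^{-1}A^\top z_i^*.
$$

*Proof.* By Proposition 3.1, $\operatorname{gr}\nabla\theta$ is the image of $\operatorname{gr}N_Z$ under the linear isomorphism $(z,w)\mapsto(Bz+w,z)$. Normals transform by its adjoint, which sends $(z_i^*,Tv^*)$ to $(Bz_i^*+Tv^*,z_i^*)$. This gives the first formula, and the second is immediate.

The graph of the normal cone mapping of a polyhedron is a finite union of polyhedra, one for each face. Hence $\Omega$ is such a union. Since $H$ is now affine, so is
$$
\operatorname{gr}M=\{(H_0(y),\pi y)\mid y\in\Omega,\ H_1(y)=\dots=H_N(y)=0\},
$$
and Robinson's theorem applies. □

### 5.2 The case of simple recourse

The simple recourse model of [5] is the case
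$$
C=\sigma I,\quad B=\tau I,\quad Z=[-q^-,q^+],\quad T(\xi)\equiv T,\quad h(\xi)=A\xi+b,\tag{13}
$$
where $\sigma,\tau>0$ and the vectors $q^\pm$ have positive components. The maximization in (2) now separates: the $j$th component of $z(v)$ is the projection of the $j$th component of $v/\tau$ onto $[-q_j^-,q_j^+]$.

Call the index $j$ *strongly active* in scenario $i$ if $(\bar v_i)_j/\tau\notin[-q_j^-,q_j^+]$. These indices form the set $J_1(i)\cup J_2(i)$ of [5]. For such $j$, the $j$th component of $z(\cdot)$ is constant near $\bar v_i$. Let $T_i$ arise from $T$ by setting the rows with these indices to zero. The quantity used in [5] is
$$
\Delta(T):=\sum_{i=1}^N\|T_i\|_F.
$$

**Theorem 5.2.** *In the setting (13), the mapping $S$ is single-valued and*
$$
\operatorname{lip}S(\bar p,\bar x)\le\frac{\|A\|}{N\sigma\tau}\Big(\sum_{i=1}^N\|T_i\|^2\Big)^{1/2}\le\frac{\|A\|\,\Delta(T)}{N\sigma\tau}.\tag{14}
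$$
*In particular, if $\sigma\tau>N^{-1}\|T\|\Delta(T)$, then*
$$
\operatorname{lip}S(\bar p,\bar x)\le\frac{\|A\|\,\Delta(T)}{N\sigma\tau-\|T\|\Delta(T)}.\tag{15}
$$

*Proof.* The function $\Psi(\cdot,p)$ is strongly convex with modulus $\sigma$, so $S$ is single-valued. Let $x=S(p)$ and $x'=S(p')$, where $p=(\xi^i)_i$ and $p'=(\eta^i)_i$. Strong convexity, followed by (3) and monotonicity of $N_X$, gives
$$
\begin{aligned}
\sigma\|x-x'\|^2&\le\langle\nabla_x\Psi(x,p)-\nabla_x\Psi(x',p),x-x'\rangle\\
&\le\langle\nabla_x\Psi(x',p')-\nabla_x\Psi(x',p),x-x'\rangle.
\end{aligned}
$$
Put $\delta_i:=z(\alpha(x',\xi^i))-z(\alpha(x',\eta^i))$. By (4) and Proposition 3.1,
$$
\|x-x'\|\le\frac1{N\sigma}\sum_{i=1}^N\|T^\top\delta_i\|,\qquad\|\delta_i\|\le\frac{\|A\|}{\tau}\|\xi^i-\eta^i\|.
$$
In particular, $S$ is continuous. For $p,p'$ near $\bar p$, both arguments of $z(\cdot)$ in $\delta_i$ are therefore near $\bar v_i$. The strongly active components of $\delta_i$ then vanish, so $T^\top\delta_i=T_i^\top\delta_i$ and
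$$
\|x-x'\|\le\frac{\|A\|}{N\sigma\tau}\sum_{i=1}^N\|T_i\|\,\|\xi^i-\eta^i\|\le\frac{\|A\|}{N\sigma\tau}\Big(\sum_{i=1}^N\|T_i\|^2\Big)^{1/2}\|p-p'\|.
$$
This proves the first inequality in (14). The second follows from $(\sum_i\|T_i\|^2)^{1/2}\le\sum_i\|T_i\|_F$, and (15) follows by decreasing the denominator. □

Inequality (15) is the conclusion of [5, Theorem 5.2], obtained there for surjective $T$ under strict complementarity at $\bar x$. The condition $\sigma\tau>N^{-1}\|T\|\Delta(T)$ is also assumed there and forces $\sigma>0$, so (13) covers every case of that theorem.

The first bound in (14) cannot be improved by a constant factor. Take $m=k=s=1$, $X=\mathbb R$, $A=1$, $b=c=0$, $T\neq0$ and $\bar p=0$. Near $\bar p$, condition (3) gives
$$
S(p)=\frac{T}{N(\sigma\tau+T^2)}\sum_{i=1}^N\xi^i,\qquad\text{so}\qquad\operatorname{lip}S(0,0)=\frac{|T|}{\sqrt N\,(\sigma\tau+T^2)}.
$$
The bound equals $|T|/(\sqrt N\sigma\tau)$, and the ratio of the two tends to $1$ as $T\to0$.

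## References

[1] M. Benko and P. Mehlitz, On implicit variables in optimization theory, arXiv:2008.08677.

[2] M. Benko and P. Mehlitz, Calmness and calculus: two basic patterns, arXiv:2008.07114.

[3] S. Dafermos, Sensitivity analysis in variational inequalities, Math. Oper. Res. 13 (1988), 421–434.

[4] A.L. Dontchev and R.T. Rockafellar, Regularity and conditioning of solution mappings in variational analysis, Set-Valued Anal. 12 (2004), 79–109.

[5] K. Emich, R. Henrion and W. Römisch, Conditioning of linear-quadratic two-stage stochastic optimization problems, WIAS Preprint No. 1783, Berlin, 2013. Journal version: Math. Program. 148 (2014), 201–221.

[6] R. Henrion, A. Jourani and J. Outrata, On the calmness of a class of multifunctions, SIAM J. Optim. 13 (2002), 603–618.

[7] E.J. McShane, The Lagrange multiplier rule, Amer. Math. Monthly 80 (1973), 922–925.

[8] B.S. Mordukhovich and R.T. Rockafellar, Second-order subdifferential calculus with applications to tilt stability in optimization, SIAM J. Optim. 22 (2012), 953–986.

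[9] S.M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Program. Study 14 (1981), 206–214.

[10] R.T. Rockafellar, Lagrange multipliers and optimality, SIAM Rev. 35 (1993), 183–238.

[11] R.T. Rockafellar and R.J.-B. Wets, A Lagrangian finite generation technique for solving linear-quadratic problems in stochastic programming, Math. Program. Study 28 (1986), 63–93.

[12] R.T. Rockafellar and R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[13] A. Shapiro, T. Homem-de-Mello and J. Kim, Conditioning of convex piecewise linear stochastic programs, Math. Program. 94 (2002), 1–19.

[14] T. Surowiec, Explicit Stationarity Conditions and Solution Characterization for Equilibrium Problems with Equilibrium Constraints, PhD thesis, Humboldt University Berlin, 2010.
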